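\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\Acl}{A_{\mathrm{cl}}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Zf}{\mathcal{Z}_f}
\newcommand{\Rm}{\mathcal{R}_f^{\mathrm{m}}}
\newcommand{\Oi}{\mathcal{O}_\infty}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Model Predictive Control for Tracking Bounded References: A Corrected Convergence Theorem With a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article revisits the main theorem of Han, Hou, Zhang, Shi, and Zhao on model predictive control (MPC) of constrained linear systems that track a bounded linear exosystem.
The convergence claim of that theorem is false as stated: in a scalar example satisfying all its hypotheses, no controller can both respect the constraints and track.
For the same controller with a closed convex terminal set, all conclusions of the theorem are proved under one further condition, the absence of what we call traps.
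For polyhedral terminal sets this condition is also necessary.
The proof applies the projection inequality twice and never estimates the cost of moving the artificial reference.
For the original periodic and non-periodic terminal sets, an arbitrarily small tightening removes all traps.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{odel} predictive control (MPC) for tracking optimizes an artificial reference together with the inputs, so that a change of the true reference cannot destroy feasibility \cite{limon,krupa}.
The classical shift argument \cite{mayne} shows that the state approaches the artificial reference.
The harder step is to show that the artificial reference approaches the true one.

For constant and periodic references, this step is usually done by perturbation \cite{limon,jkoehler,mkoehler}.
The artificial reference is kept away from the constraint boundary and moved slightly toward the target.
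The added tracking cost is bounded, and the step is tuned so that the total cost falls.
The shortest complete version known to us is \cite[Lemmas 1 and 2, Theorem 1]{mkoehler}.
The same method is applied to linear signal generators in \cite{braendle}.

Han \emph{et al.} \cite{han} treat periodic and non-periodic references from a bounded linear exosystem, with no margin to the boundary.
Their Theorem 1 asserts constraint satisfaction, recursive feasibility, and convergence to every admissible reference.
\emph{The last assertion is false} (Section V), so the theorem cannot be proved verbatim.
The cause is loss of controllability at active constraints, a known reason for tightening \cite[Section II]{krupa}.
A later paper \cite{hanong} states convergence for periodic references with a tightened terminal set, a horizon no shorter than the state dimension, and an extra input weight.

This article keeps the controller of \cite{han} and makes the following contributions.
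\begin{itemize}
\item For closed convex terminal sets and admissible references, a short proof shows that the closed loop either tracks or accumulates only at \emph{traps}, which are defined by the constraints and the reference weight. Without traps, every conclusion of \cite[Theorem 1]{han} holds, for any horizon and any feasible initial state.
\item For polyhedral terminal sets, every trap yields a counterexample. In this class, the theorem is therefore proved for exactly the designs for which it is true.
\item For both terminal sets of \cite{han}, an arbitrarily small tightening is shown to exclude traps.
\end{itemize}

The simplification is that the projection inequality replaces the cost comparison of the perturbation method.
Its first use, on consecutive optimizers, is borrowed from command governor theory \cite{bemporad,gilbertong}; see the account in \cite{garone}.
Here it shows that the \emph{entire} predicted error tends to zero.
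The tracking cost of any bounded competitor then drops out of the same inequality, and only its feasibility matters.

Section II sets up the problem, and Section III proves the theorem and its converse.
Section IV treats the terminal sets of \cite{han}, Section V gives the counterexample, and Section VI concludes.

\textbf{Notation:}
Stacked vectors are written $(x,u)$, and $'$ denotes transposition.
For a symmetric positive definite $W$, written $W\succ0$, let $\langle y,z\rangle_W=y'Wz$ and $\|z\|_W^2=z'Wz$.
The interior of a set is denoted by $\inter$.
A polyhedron is a finite intersection of closed half-spaces.

\section{Problem Formulation and Preliminaries}
The plant, its constraint, the reference, and the tracking error are
\begin{align}
x(t+1)&=Ax(t)+Bu(t), & (x(t),u(t))&\in\Z, \label{plant}\\
r(t+1)&=Sr(t), & e(t)&=Cx(t)-Q^er(t), \label{exo}
\end{align}
with $x\in\mathbb{R}^n$, $u\in\mathbb{R}^m$, and $r\in\mathbb{R}^q$.
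Assumptions (A1)--(A8) are those of \cite{han}, numbered as there.

\textbf{(A1)} The state is measured.

\textbf{(A2)} $(A,B)$ is controllable, and $\Acl=A+BK$ is Schur.

\textbf{(A3)} $\Z$ is a bounded polyhedron with $0\in\inter\Z$.

\textbf{(A4)} $S$ has bounded powers and eigenvalues of modulus one.

\textbf{(A5)} $\left[\begin{smallmatrix}A-\lambda I&B\\C&0\end{smallmatrix}\right]$ has full row rank at each eigenvalue $\lambda$ of $S$.

It is classical \cite[Chapter 1]{knobloch} that (A5) yields matrices $\Pi,\Gamma$ with
\begin{align}\label{reg}
A\Pi+B\Gamma=\Pi S,\qquad C\Pi=Q^e.
\end{align}
Fix such a pair and put $G=\left[\begin{smallmatrix}I&\Pi\\K&\Gamma\end{smallmatrix}\right]$.
The only tool needed for the main theorem is the projection inequality.

\textbf{Lemma 1:}
If $z^*$ minimizes $\|z\|_W$ over a convex set, then every $z$ in that set satisfies
\begin{align}\label{proj}
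\|z^*\|_W^2\le\langle z^*,z\rangle_W,
\end{align}
or equivalently $\|z-z^*\|_W^2\le\|z\|_W^2-\|z^*\|_W^2$.

\begin{IEEEproof}
The derivative of $\|z^*+s(z-z^*)\|_W^2$ at $s=0$ is nonnegative. Expanding the square gives the second form.
\end{IEEEproof}

\section{MPC Controller for Tracking}
This section recalls the controller, defines traps, and proves the main theorem and its converse.

\subsection{Cost Function and Terminal Constraint}
Fix a horizon $N\ge1$.
A \emph{plan} at the state $x$ consists of an artificial reference $\bar r$ and inputs $v_0,\dots,v_{N-1}$ such that, for $0\le k<N$,
\begin{subequations}\label{plan}
\begin{gather}
\bar x_0=x-\Pi\bar r,\qquad \bar x_{k+1}=\Acl\bar x_k+Bv_k,\\
G(\bar x_k,S^k\bar r)+(0,v_k)\in\Z,\label{stage}\\
(\bar x_N,S^N\bar r)\in\Zf.\label{term}
\end{gather}
\end{subequations}
For a reference $r$, its \emph{error vector} and its cost are
\begin{align*}
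z=(\bar x_0,\dots,\bar x_N,r-\bar r),\qquad J=\|z\|_W^2,
\end{align*}
where $W=\diag(Q,\dots,Q,P,T)$. The weights and the terminal set satisfy the following.

\textbf{(A6)} $Q,P\succ0$ and $\Acl'P\Acl+Q=P$.

\textbf{(A7)} $T\succ0$ and $S'TS=T$.

\textbf{(A8)} $\diag(\Acl,S)\Zf\subseteq\Zf$ and $G\Zf\subseteq\Z$.

\textbf{(A9)} $\Zf$ is closed and convex.

Assumption (A9) is not listed in \cite{han}. It holds whenever the optimization problem is a quadratic program; see also Section IV.

At time $t$, problem $\mathbb{QP}$ minimizes $J$ over the plans at $x(t)$, with $r=r(t)$.
Optimal quantities carry a star, and the applied input is
\begin{align}\label{ctrl}
u(t)=K\bar x_0^*(t)+\Gamma\bar r^*(t)+v_0^*(t).
\end{align}
Since $\Z$ is bounded, bounds on $x$ and $\bar r$ bound all variables in \eqref{plan}.
The minimum is thus attained whenever a plan exists.
The vector $z^*$ is unique by strict convexity, and any optimal $v^*$ may be used.

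The admissible references of \cite[Theorem 1]{han} form the set
\begin{align*}
\Rm=\{r \mid{}& G(0,S^kr)\in\Z \text{ for } 0\le k<N,\\
&(0,S^Nr)\in\Zf\}.
\end{align*}
Thus $a\in\Rm$ means that $\bar r=a$, $v=0$ is a plan at $\Pi a$, called the \emph{rest plan}.
By (A8) and (A9), $\Rm$ is closed, satisfies $S\Rm\subseteq\Rm$, and contains every $a$ with $(0,a)\in\Zf$.

\subsection{Traps}
Let $\mathcal{A}(x)$ be the set of artificial references of plans at $x$, and call $x$ \emph{feasible} if this set is nonempty. For feasible $x$, put
\begin{align*}
d(x,r)=\min\{\|r-b\|_T \mid b\in\mathcal{A}(x)\}.
\end{align*}
A pair $(a,w)$ of distinct points of $\Rm$ is a \emph{trap} if, for each $k\ge0$, some sequence of feasible states $x_j$ satisfies
\begin{align}\label{trap}
x_j\to\Pi S^ka,\qquad d(x_j,S^kw)\to\|w-a\|_T.
\end{align}
In words, near each point of the steady motion generated by $a$, there are states at which the constraints allow almost no progress toward the target generated by $w$.
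The hypothesis missing from \cite{han} is the following.

\textbf{(A10)} There is no trap.

\subsection{Properties of the Controller}
\textbf{Theorem 1:}
Let (A1)--(A9) hold, and let $\mathbb{QP}$ be feasible at $t=0$. Under controller \eqref{ctrl}:

(i) (constraint satisfaction) $(x(t),u(t))\in\Z$ for all $t\ge0$;

(ii) (recursive feasibility) $\mathbb{QP}$ is feasible for all $t\ge0$;

(iii) (convergence) if $r(0)\in\Rm$, then either
\begin{align}\label{goal}
\bar x_0^*(t)\to0,\qquad \bar r^*(t)-r(t)\to0,\qquad e(t)\to0,
\end{align}
or every limit point of the bounded sequence $(\bar r^*(t),r(t))$ is a trap.
In particular, \eqref{goal} holds under (A10).

\begin{IEEEproof}
(i), (ii)
Constraint \eqref{stage} with $k=0$ reads $(x(t),u(t))\in\Z$.
By \eqref{reg}, $x(t+1)=\bar x_1^*(t)+\Pi S\bar r^*(t)$.
Hence, by (A8), $S\bar r^*(t)$ and $v_1^*(t),\dots,v_{N-1}^*(t),0$ form a plan at $x(t+1)$.

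(iii) \emph{The whole prediction vanishes.}
The shifted plan has the error vector
\begin{align*}
z^\dagger(t)=\big(\bar x_1^*,\dots,\bar x_N^*,\Acl\bar x_N^*,S(r-\bar r^*)\big)(t).
\end{align*}
Its cost is $J^*(t)-\|\bar x_0^*(t)\|_Q^2$ by (A6) and (A7), so Lemma 1 gives
\begin{align}\label{descent}
\|\bar x_0^*(t)\|_Q^2+\|z^\dagger(t)-z^*(t+1)\|_W^2\le J^*(t)-J^*(t+1).
\end{align}
Thus $\sqrt{J^*(t)}$ decreases to a limit $\delta\ge0$, and the left side tends to zero. Block by block, $\bar x_0^*(t)\to0$ and, for $0\le k<N$,
\begin{align}\label{blocks}
\bar x_{k+1}^*(t)-\bar x_k^*(t+1)\to0,\quad \bar r^*(t+1)-S\bar r^*(t)\to0.
\end{align}
By induction on $k$, $\bar x_k^*(t)\to0$ for all $k\le N$. Hence $\|r(t)-\bar r^*(t)\|_T\to\delta$.
If $\delta=0$, then \eqref{goal} holds, because $e=C\bar x_0^*+Q^e(\bar r^*-r)$. Suppose from now on that $\delta>0$.

\emph{Only feasibility matters.}
Let $d_t=d(x(t),r(t))$, so that $d_t\le\sqrt{J^*(t)}$, and let $z(t)$ be the error vector of a plan attaining $d_t$.
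It is bounded, since $x(t)$, $r(t)$, and $d_t$ are.
All blocks of $z^*(t)$ but the last tend to zero, so \eqref{proj} and the Cauchy--Schwarz inequality give
\begin{align}\label{key}
J^*(t)\le\langle z^*(t),z(t)\rangle_W\le o(1)+\sqrt{J^*(t)}\,d_t.
\end{align}
Therefore $d_t\to\delta$.

\emph{Limit points are traps.}
Let $(\bar r^*(t_j),r(t_j))\to(a,w)$, so that $\|w-a\|_T=\delta$.
By \eqref{blocks} and invertibility of $S$, we have $\bar r^*(t_j+k)\to S^ka$ for every integer $k$, and hence $x(t_j+k)\to\Pi S^ka$.
Since $r(t_j+k)\to S^kw$ and $d$ is $1$-Lipschitz in its second argument, these states satisfy \eqref{trap}.
Finally, $w\in\Rm$ by invariance and closedness, and \eqref{term} at the times $t_j-N$ gives $(0,a)\in\Zf$, so $a\in\Rm$.
\end{IEEEproof}

\textbf{Remark 1:}
The competitor in \eqref{key} may cost far more than the optimum; only its boundedness is used.
This removes the cost bounds and the balancing of constants in \cite[Lemmas 1 and 2]{mkoehler}.
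That argument, in return, covers nonlinear plants and gives exponential stability.
Here we prove only the three limits \eqref{goal}, which are what \cite{han} asserts under the name of asymptotic stability.

\textbf{Remark 2:}
The shift argument is that of \cite{mayne,han}.
Provided minimizers exist, it yields (i), (ii), and $\bar x_0^*(t)\to0$ without convexity.
Since \eqref{plan} does not involve $r$, (i) and (ii) also survive reference switches.

\textbf{Theorem 2:}
Let (A1)--(A8) hold, and let $\Zf$ be a polyhedron.
Then \eqref{goal} holds for all feasible $x(0)$ and all $r(0)\in\Rm$ if and only if (A10) holds.

\begin{IEEEproof}
Sufficiency is Theorem 1.
For necessity, recall Hoffman's bound \cite{hoffman}: for each matrix $H$ there is a constant $c$ such that, if $Hy\le g$ and $Hy\le\tilde g$ are both solvable, each solution of one is within $c\|g-\tilde g\|$ of a solution of the other.
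The plans at $x$ are described by such a system with $g$ affine in $x$.
So $d(\cdot,r)$ is continuous on the feasible states, and a trap $(a,w)$ satisfies
\begin{align*}
d(\Pi S^ka,S^kw)=\|w-a\|_T,\qquad k\ge0.
\end{align*}
At the state $\Pi S^ka$ with reference $S^kw$, every plan therefore costs at least $\|w-a\|_T^2$, which is the cost of the rest plan.
By uniqueness of $z^*$, we get $\bar r^*=S^ka$, and the next state is $\Pi S^{k+1}a$.
From $x(0)=\Pi a$ and $r(0)=w$, it follows that $\|r(t)-\bar r^*(t)\|_T=\|w-a\|_T>0$ for all $t$.
\end{IEEEproof}

\section{Periodic and Non-periodic Cases}
Traps are excluded by the convex combination familiar from \cite{limon}, now used for feasibility alone.

\textbf{Lemma 2:}
Let (A1)--(A9) hold, and let $\hat a=S^ka$ for some $k\ge0$.
If $\hat a\in\mathcal{A}(x)$ for all $x$ within some distance $\rho>0$ of $\Pi\hat a$, then no pair $(a,w)$ is a trap.

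\begin{IEEEproof}
Let $w\in\Rm$, $w\ne a$, and $\hat w=S^kw$. The rest plan gives $\hat w\in\mathcal{A}(\Pi\hat w)$.
Constraints \eqref{plan} are jointly convex in $(x,\bar r,v)$, so for $0<\theta<1$ the point $b=(1-\theta)\hat a+\theta\hat w$ lies in $\mathcal{A}(x)$ whenever $\|x-\Pi b\|\le(1-\theta)\rho$.
For small $\theta$, this ball is a neighborhood of $\Pi\hat a$.
On it, $d(x,\hat w)\le(1-\theta)\|w-a\|_T$, which rules out \eqref{trap}.
\end{IEEEproof}

To apply this, we check that both terminal sets of \cite{han}, denoted by $\Omega$, satisfy (A8), (A9), and $0\in\inter\Omega$.

\subsection{Periodic Case}
Here $\Omega$ is the maximal output admissible set \cite{gilberttan},
\begin{align*}
\Oi=\{(\bar x,\bar r)\mid G(\Acl^k\bar x,S^k\bar r)\in\Z\text{ for all }k\ge0\}.
\end{align*}
It satisfies (A8) and (A9) by its definition, and $0\in\inter\Oi$ because $\Acl$ and $S$ have bounded powers.
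These facts do not use periodicity.

\subsection{Non-periodic Case}
Here $\bar r=(\alpha,\beta)$ and $S=\diag(S_{\mathrm p},S_{\mathrm n})$, where $S_{\mathrm p}$ is periodic and $S_{\mathrm n}'T_{\mathrm n}S_{\mathrm n}=T_{\mathrm n}\succ0$.
Let $\Oi^{\mathrm p}$ be the slice $\beta=0$ of $\Oi$.
Take $\Upsilon>0$ such that $\mathcal{E}=\{\beta\mid\|\beta\|_{T_{\mathrm n}}\le\Upsilon\}$ satisfies $\{0\}\times\mathcal{E}\subseteq\Oi$.
The terminal set of \cite{han} is
\begin{align*}
\big\{(\bar x,\alpha,\beta)\mid\beta\in\mathcal{E},\ (\bar x,\alpha)\in(1-\|\beta\|_{T_{\mathrm n}}/\Upsilon)\Oi^{\mathrm p}\big\},
\end{align*}
which is the convex hull of $\Oi^{\mathrm p}\times\{0\}$ and $\{0\}\times\mathcal{E}$.
Let $\Omega$ be its closure, which is the same set when $\Oi^{\mathrm p}$ is bounded.
Both generating sets satisfy (A8), so $\Omega$ does too.
It contains the neighborhood $\frac12(\Oi^{\mathrm p}\times\mathcal{E})$ of the origin.

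\subsection{Convergence in Both Cases}
\textbf{Corollary 1:}
Let (A1)--(A7) hold, let $\Omega$ satisfy (A8), (A9), and $0\in\inter\Omega$, and let $0<\sigma<1$.
For feasible $x(0)$ and $r(0)\in\Rm$, both defined with the chosen $\Zf$, the limits \eqref{goal} hold in each of these cases:

(i) $\Zf=\{(\bar x,\bar r)\in\Omega\mid(0,\bar r)\in\sigma\Omega\}$;

(ii) $\Zf=\sigma\Omega$ and $N\ge n$;

(iii) $\Zf=\Omega$, and $\bar r^*(t)\in\sigma\Rm$ for infinitely many $t$.

\noindent In cases (i) and (ii), (A10) holds.

\begin{IEEEproof}
Each $\Zf$ inherits (A8) and (A9).
In (i) and (ii), take any $a\in\Rm$. In (iii), take a limit point $(a,w)$ of $(\bar r^*(t),r(t))$ with $a\in\sigma\Rm$.
In every case $\hat a=S^Na$ satisfies $(0,\hat a)\in\sigma\Omega\subseteq\inter\Omega$.
By Lemma 2 and Theorem 1, it suffices to find a plan with $\bar r=\hat a$ at $\Pi\hat a+\xi$ for all small $\xi$.

In (i) and (iii), $(\xi,\hat a)\in\Zf$, so $v=0$ works by (A8).
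In (ii), controllability gives inputs, linear in $\xi$, that steer $\bar x_0=\xi$ to $\bar x_N=0$.
Then \eqref{term} holds, and \eqref{stage} holds for small $\xi$ because $G(0,S^k\hat a)\in\sigma\Z\subseteq\inter\Z$.
\end{IEEEproof}

\textbf{Remark 3:}
The tightening in (i) follows \cite{limon,krupa}, and that in (ii) follows \cite{hanong}.
In both, $\sigma r$ is admissible whenever $r$ is admissible for $\Omega$, and $\sigma$ may be arbitrarily close to one.

\section{Examples}
Consider the scalar plant
\begin{align*}
x(t+1)=2x(t)+u(t),\qquad |x|\le h,\quad |u|\le1,
\end{align*}
with $0<h\le1$, $S=C=Q^e=Q=P=T=1$, $K=-2$, and any $N\ge1$.
Then $\Acl=0$, $\Pi=1$, and $\Gamma=-1$. Use the terminal set prescribed in \cite{han},
\begin{align*}
\Zf=\Oi=\{|\bar x+\bar r|\le h,\ |2\bar x+\bar r|\le1,\ |\bar r|\le h\}.
\end{align*}
Assumptions (A1)--(A9) hold, and $\Rm=[-h,h]$.

\emph{Counterexample ($h=1$).}
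Let $x(0)=1$ and $r(t)=0\in\Rm$.
The rest plan with $\bar r=1$ makes $\mathbb{QP}$ feasible.
At $x=1$, the only input in $[-1,1]$ that keeps the next state in $[-1,1]$ is $u=-1$, and it returns $x=1$.
So $e(t)=1$ for all $t$ under every controller that respects the constraints.
This contradicts \cite[Theorem 1(iii)]{han}.

The controller can also reach this state from the origin.
With $x(0)=0$ and $r(0)=2$, every plan costs at least $\bar r^2+(2-\bar r)^2\ge2$, and the plan $\bar r=1$, $v=0$ attains this bound.
Then $x(1)=1$, and a switch to $r=0$ is never followed.

\emph{Convergence without tightening ($h<1$).}
If $x,b\in[-h,h]$ and $|x-b|\le1-h$, then $(x-b,b)\in\Oi$, so $b\in\mathcal{A}(x)$. Hence
\begin{align*}
d(x,w)\le\max\{0,|w-x|-(1-h)\},\qquad x,w\in[-h,h],
\end{align*}
and there is no trap.
Theorem 1 gives \eqref{goal} for all $x(0),r(0)\in[-h,h]$.
This includes the references $\pm h$, at which a constraint is active and which a margin assumption would exclude.

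\textbf{Remark 4:}
The argument in \cite{han} fails where it infers from $\bar x_0^*=0$ that $\bar r=r$, $v=0$ is a plan of zero cost.
Replacing $\bar r^*$ by $r$ changes $\bar x_0$ to $\Pi(\bar r^*-r)$, so this candidate need not be feasible or have zero cost.

\section{Conclusion}
The convergence claim of \cite{han} needs an additional hypothesis.
For closed convex terminal sets without traps, it follows from the shifted plan and two uses of the projection inequality.
The absence of traps is necessary for polyhedral terminal sets, and an arbitrarily small tightening secures it for the terminal sets of \cite{han}.
Its necessity for non-polyhedral terminal sets is not claimed.

\begin{thebibliography}{99}
\bibitem{limon} D. Limon, I. Alvarado, T. Alamo, and E. F. Camacho, ``MPC for tracking piecewise constant references for constrained linear systems,'' \emph{Automatica}, vol. 44, no. 9, pp. 2382--2387, 2008.
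\bibitem{krupa} P. Krupa, J. K\"ohler, A. Ferramosca, I. Alvarado, M. N. Zeilinger, T. Alamo, and D. Limon, ``Model predictive control for tracking using artificial references: Fundamentals, recent results and practical implementation,'' arXiv:2406.06157, 2024.
\bibitem{mayne} D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, ``Constrained model predictive control: Stability and optimality,'' \emph{Automatica}, vol. 36, no. 6, pp. 789--814, 2000.
\bibitem{jkoehler} J. K\"ohler, M. A. M\"uller, and F. Allg\"ower, ``A nonlinear tracking model predictive control scheme for dynamic target signals,'' \emph{Automatica}, vol. 118, 2020, arXiv:1911.03304.
\bibitem{mkoehler} M. K\"ohler, L. Kr\"ugel, L. Gr\"une, M. A. M\"uller, and F. Allg\"ower, ``Transient performance of MPC for tracking,'' \emph{IEEE Control Syst. Lett.}, vol. 7, 2023, arXiv:2303.10006.
\bibitem{braendle} F. Br\"andle and F. Allg\"ower, ``Robust IMMPC: An offset-free MPC for rejecting unknown disturbances,'' arXiv:2604.00564, 2026.
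\bibitem{han} S. Han, B. Hou, Y. Zhang, X. Shi, and X. Zhao, ``Model predictive control for tracking bounded references with arbitrary dynamics,'' arXiv:2503.20490, 2025.
\bibitem{hanong} S. Han, B. Hou, and C. J. Ong, ``Output consensus on periodic references for constrained multi-agent systems under a switching network,'' arXiv:2601.03767, 2026.
\bibitem{bemporad} A. Bemporad, A. Casavola, and E. Mosca, ``Nonlinear control of constrained linear systems via predictive reference management,'' \emph{IEEE Trans. Autom. Control}, vol. 42, no. 3, pp. 340--349, 1997.
\bibitem{gilbertong} E. G. Gilbert and C. J. Ong, ``Constrained linear systems with hard constraints and disturbances: An extended command governor with large domain of attraction,'' \emph{Automatica}, vol. 47, no. 2, pp. 334--340, 2011.
\bibitem{garone} E. Garone and I. Kolmanovsky, ``Command governors with inexact optimization and without invariance,'' arXiv:2111.10234, 2021.
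\bibitem{knobloch} H. W. Knobloch, A. Isidori, and D. Flockerzi, \emph{Topics in Control Theory}. Basel: Birkh\"auser, 1993.
\bibitem{hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol. 49, no. 4, pp. 263--265, 1952.
\bibitem{gilberttan} E. G. Gilbert and K. T. Tan, ``Linear systems with state and control constraints: The theory and application of maximal output admissible sets,'' \emph{IEEE Trans. Autom. Control}, vol. 36, no. 9, pp. 1008--1020, 1991.
\end{thebibliography}
\end{document}
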